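\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\begin{document}
\title[Conditional distributions of finitely additive couplings]{Conditional distributions of\\ finitely additive couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\mu$ and $\nu$ be probability measures on Polish spaces $X$ and $Y$, and let $M$ be the set of finitely additive Borel probabilities on $X\times Y$ with marginals $\mu$ and $\nu$. Rigo proved that every Borel cost $c\ge 0$ has a minimizer in $M$. We ask whether $P\in M$ can be written as
$$P(A)=\int\kappa_x(A_x)\,\mu(dx)$$
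for some finitely additive probabilities $\kappa_x$. Both extreme answers are consistent with ZFC. Under Martin's axiom every $P\in M$ has this form, while in the Miller model only the $\sigma$-additive ones do. The existence of an optimal family $(\kappa_x)$ is undecidable as well, even if measurability is required only for the cost and for the maps $x\mapsto\kappa_x(B)$. In the Miller model, such a family exists for all $c$ if and only if $\mu$ or $\nu$ is discrete. However, it exists in ZFC if $c$ is bounded and upper semicontinuous. Analogous results are obtained for martingale transport.
\end{abstract}

\maketitle

\section{Introduction}

A transport plan is expected to say how the mass located at a point $x$ is to be distributed. For a $\sigma$-additive plan, this information is supplied by the disintegration theorem. This paper asks whether it is still available for the finitely additive plans studied by Rigo \cite{RIGO}.

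As in \cite{RIGO}, we write {\em f.a.p.} for a finitely additive probability, and we keep the term {\em probability measure} for the $\sigma$-additive case. The integral of $f$ with respect to a f.a.p. $P$ is denoted by $P(f)$. For $0\le f\le\infty$, it is defined as $\sup_kP(f\wedge k)$.

\subsection{The finitely additive framework}
Let $X$ and $Y$ be Polish spaces with Borel probability measures $\mu$ and $\nu$. Let $\Omega=X\times Y$, with Borel $\sigma$-field $\mathcal{A}$ and projections $\pi_1,\pi_2$. Define
$$M=\bigl\{\text{f.a.p.'s on }\mathcal{A}\text{ with marginals }\mu,\nu\bigr\},\qquad\Gamma=\bigl\{P\in M:P\text{ is }\sigma\text{-additive}\bigr\}.$$
A {\em cost} is a Borel function $c:\Omega\rightarrow[0,\infty]$. By \cite[Theorems 2 and 3]{RIGO}, the value
$$v(c)=\inf_{P\in M}P(c)$$
is always attained and equals the Kantorovich dual value. Attainment persists, whenever the constraints can be met, if $P$ is required to be a martingale, or to vanish on the null sets of a reference $P^*$ (written $P\ll P^*$), or both.

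Martingales are defined in \cite{RIGO} by orthogonality relations, with no use of conditional distributions. Finitely additive gambling theory \cite{DS} proceeds the other way round. It starts from conditional distributions and requires each of them to be fair. To compare the two viewpoints, we need some definitions.

A {\em kernel} is any family $\kappa=(\kappa_x:x\in X)$ of f.a.p.'s on the Borel sets of $Y$. We write $\kappa f(x)=\kappa_x\bigl(f(x,\cdot)\bigr)$, and ``$\mu$-measurable'' refers to the completion of $\mu$. A kernel $\kappa$ is
\begin{itemize}
\item a {\em disintegration} of $P\in M$ if $\kappa 1_A$ is $\mu$-measurable and $\mu(\kappa 1_A)=P(A)$ for each $A\in\mathcal{A}$;
\item a {\em transport kernel} if $x\mapsto\kappa_x(B)$ is $\mu$-measurable, with integral $\nu(B)$, for each Borel set $B\subset Y$;
\item an {\em optimal kernel} for $c$ if it is a transport kernel, $\kappa c$ is $\mu$-measurable and $\mu(\kappa c)=v(c)$.
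\end{itemize}
By duality, no transport kernel costs less than $v(c)$. A disintegration of a minimizer is an optimal kernel. The latter notion is much weaker, however, since it involves only the measurability needed to state the transport problem. Our questions are:
\begin{itemize}
\item[(i)] Which $P\in M$ have a disintegration?
\item[(ii)] Does every cost have an optimal kernel?
\item[(iii)] In martingale transport, can such kernels be taken to be fair?
\end{itemize}

\subsection{Content of this paper}
The usual axioms of set theory (ZFC) do not settle question (i), and they allow both of the extreme answers. Under Martin's axiom (MA), {\em every} $P\in M$ has a disintegration. Under the continuum hypothesis (CH), all the functions $\kappa 1_A$ can even be made Borel (Theorem \ref{all}). In the Miller model of ZFC, instead,
$$P\in M\text{ has a disintegration}\quad\Longleftrightarrow\quad P\in\Gamma$$
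for all $\mu$ and $\nu$ (Theorem \ref{none}).

Question (ii) is harder, because part of it has a positive answer in ZFC. If $P\ll\mu\otimes\nu$, then $P(c)$ is the cost of a transport kernel (Theorem \ref{zfc}). As a consequence, every bounded upper semicontinuous cost has an optimal kernel (Corollary \ref{usc}). This covers the cost $1(\pi_1\le\pi_2)$ of \cite[Example 5]{RIGO}, which has no minimizer in $\Gamma$. For lower semicontinuous costs, the same conclusion is classical. Nevertheless, in the Miller model,
$$\text{every cost has an optimal kernel}\quad\Longleftrightarrow\quad\mu\text{ or }\nu\text{ is discrete}$$
(Theorem \ref{noopt}). In particular, there is an explicit bounded cost, the sum of a lower and an upper semicontinuous function, for which the existence of an optimal kernel is undecidable.

As to (iii), the kernels we construct are fair whenever $P$ is a martingale, and all the minimizers of the cost just mentioned are martingales. Thus, both the positive and the negative results carry over to martingale transport. With three marginals, conditioning on the past may be impossible already in ZFC (Example \ref{three}).

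We next discuss earlier work. Non-disintegrable f.a.p.'s on product spaces go back to Dubins \cite{DUB}; see also \cite{AS}. In those papers, the mixing measure is a f.a.p. on a power set. Here it is the given marginal $\mu$, so that each event has a conditional probability, and the only difficulty is to choose the versions coherently.

The closest results we know of concern medial limits, that is, universally measurable f.a.p.'s on the subsets of $\N$ which vanish on finite sets. Christensen and Mokobodzki constructed them under CH (see \cite{MEY}), and Larson \cite{LAR} proved that there are none in the Miller model. The recursion in Theorem \ref{all} is in the spirit of their construction, and the use of rapid filters in Theorem \ref{zfc} is an idea of Mokobodzki \cite{MOK}. Theorem \ref{none} follows Larson in combining an argument of Blass and Laflamme \cite{BL} with the zero-one law. However, a medial limit is a single functional, while $\kappa_x$ may depend on $x$ in any way. Hence, the absence of medial limits does not by itself answer (i). For (ii), measurability alone gives no contradiction, as Theorem \ref{zfc} shows. We use instead a property of Miller reals (Lemma \ref{generic}), whose proof refines the known fact that Miller forcing preserves outer measure \cite{BJ}, \cite{KS}.

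\section{Preliminaries}

For a Polish space $S$, let $B(S)$ be the set of bounded Borel functions on $S$. A function $g\in B(Y)$ is identified with $g\circ\pi_2$, and $\norm{\cdot}$ is the norm of $L_1(\mu)$. A {\em Markov kernel} is a kernel $T$ such that each $T_x$ is $\sigma$-additive and each map $x\mapsto T_x(B)$ is Borel. The f.a.p.'s on a $\sigma$-field form a compact space under setwise convergence, and $Q\mapsto Q(f)$ is continuous for bounded measurable $f$. Limits of f.a.p.'s along ultrafilters refer to this topology.

\subsection{Conditional expectations}\label{ce}
Fix $P\in M$ and $f\in B(\Omega)$. The set function $B\mapsto P(f\,1_{B\times Y})$ is bounded in absolute value by $\sup\abs{f}\,\mu(B)$. Hence, it is $\sigma$-additive and has a density $Ef\in L_\infty(\mu)$. The operator $E$ is linear and positive, and
$$P\bigl(a(\pi_1)\,f\bigr)=\mu(a\,Ef)\qquad\text{for all }a\in B(X).$$
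Say that a kernel $\kappa$ {\em represents} $f$ if $\kappa f=Ef$, $\mu$-a.s. Then $\kappa$ is a disintegration of $P$ if and only if it represents all indicators, or equivalently all of $B(\Omega)$. If $\kappa$ represents each $g\in B(Y)$, it is a transport kernel. If it represents $c\wedge k$ for each $k$, monotone convergence shows that $\kappa c$ is $\mu$-measurable and $\mu(\kappa c)=P(c)$.

\subsection{Fair kernels}\label{fair}
Let $X=Y=\mathbb{R}$ and let $\mu,\nu$ have finite first moments. Following \cite{RIGO}, but dropping the normalization $P(\pi_1)=0$, we call $P\in M$ a {\em martingale} if
$$P\bigl(a(\pi_1)\,(\pi_2-\pi_1)\bigr)=0\qquad\text{for all }a\in B(\mathbb{R}).$$
A kernel is {\em fair} if $\int\abs{y}\,\kappa_x(dy)<\infty$ and $\int y\,\kappa_x(dy)=x$ for $\mu$-almost all $x$. Suppose $\kappa$ represents each $g\in B(Y)$. Taking $g(y)=y^\pm\wedge k$ and letting $k\rightarrow\infty$ gives
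$$\int_B\int y^\pm\,\kappa_x(dy)\,\mu(dx)=P\bigl(1_B(\pi_1)\,\pi_2^\pm\bigr)<\infty\qquad\text{for all Borel }B.$$
Therefore, $\kappa$ is fair if and only if $P$ is a martingale.

\subsection{The Miller model}\label{mil}
Let $\N=\{0,1,\ldots\}$ and $\Delta=\{0,1\}^\N$. Points of $\Delta$ are also regarded as subsets of $\N$. Let $m$ be the fair coin measure on $\Delta$, with outer measure $m^*$, and let $\theta_k:\Delta\rightarrow\Delta$ be the map which changes the $k$-th digit.

A {\em Miller tree} \cite{MIL} is a non-empty tree of finite sequences from $\N$ in which every node has an extension with infinitely many immediate successors. We call such extensions {\em splitting} nodes. Miller forcing consists of these trees, ordered by inclusion. The generic real $r\in\N^\N$ is the common branch of the trees in the generic filter.

Let $V_0$ satisfy CH, and let $V_\beta$, for $\beta\le\omega_2$, be the stages of the countable support iteration of this forcing. The {\em Miller model} is $V_{\omega_2}$. We use the following facts; see \cite[Sect. 11.9]{BLA}, \cite[Ch. 6--7]{BJ} and, for (M3), also \cite{KS}.
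\begin{itemize}
\item[(M1)] Each real of $V_{\omega_2}$ belongs to some $V_\beta$ with $\beta<\omega_2$, and $V_{\beta+1}$ is an extension of $V_\beta$ by Miller forcing.
\item[(M2)] Some free ultrafilter $\U_0$ of $V_0$ (indeed, any P-point) generates an ultrafilter on $\N$ in $V_{\omega_2}$.
\item[(M3)] A subset of $\Delta$ which belongs to $V_\beta$ and is not $m$-null there is not $m$-null in $V_{\omega_2}$.
\item[(M4)] In $V_{\omega_2}$, any $\aleph_1$ groupwise dense families have a common element.
\end{itemize}
Here, a family $\mathcal{G}$ of infinite subsets of $\N$ is {\em groupwise dense} if two conditions hold. First, $D'\in\mathcal{G}$ whenever $D'$ is infinite and $D'\setminus D$ is finite for some $D\in\mathcal{G}$. Second, for each partition of $\N$ into finite intervals, some union of those intervals is in $\mathcal{G}$.

Put $Z_0=\Delta\cap V_0$. This set has cardinality $\aleph_1$ and is closed under complements and under each $\theta_k$. By (M3) and the zero-one law, $m^*(Z_0)=1$ in every $V_\beta$.

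\section{Existence of disintegrations and optimal kernels}

\subsection{Results}
Our constructions start from an approximation lemma. Its proof uses Kellerer's duality theorem \cite{KEL}, according to which
$$\sup_{Q\in\Gamma}Q(f)=\inf\bigl\{\mu(a)+\nu(b):a\in B(X),\ b\in B(Y),\ a(\pi_1)+b(\pi_2)\ge f\bigr\}$$
for $f\in B(\Omega)$. In particular,
\begin{gather}\label{kel}
P(f)\le\sup_{Q\in\Gamma}Q(f)\qquad\text{for all }P\in M\text{ and }f\in B(\Omega).
\end{gather}

\begin{lem}\label{approx}
Let $P\in M$, $f_1,\ldots,f_l\in B(\Omega)$ and $\epsilon>0$.
\begin{itemize}
\item[(a)] There is a Markov transport kernel $T$ such that $\sum_j\norm{Tf_j-Ef_j}<\epsilon$.
\item[(b)] If $P\ll\mu\otimes\nu$, there is a Markov kernel $T_x(dy)=t(x,y)\,\nu(dy)$, with $t$ Borel, such that
$$\sum_j\norm{Tf_j-Ef_j}+\nu\bigl(\abs{\bar t-1}\bigr)<\epsilon,\qquad\text{where }\bar t(y)=\int t(x,y)\,\mu(dx).$$
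\end{itemize}
\end{lem}

\begin{proof}
As $T$ ranges over the Markov transport kernels, the vectors $(Tf_1,\ldots,Tf_l)$ form a convex subset of $L_1(\mu)^l$. If (a) fails, the Hahn--Banach theorem provides $a_1,\ldots,a_l\in B(X)$ such that
$$\sum_j\mu(a_j\,Ef_j)>\sup_T\sum_j\mu(a_j\,Tf_j).$$
This contradicts \eqref{kel} for $f=\sum_ja_j(\pi_1)f_j$.

If (b) fails, we separate $(Ef_1,\ldots,Ef_l,1)$ from the vectors $(Tf_1,\ldots,Tf_l,\bar t)$ in $L_1(\mu)^l\times L_1(\nu)$. This yields a bounded Borel function $f=\sum_ja_j(\pi_1)f_j+b(\pi_2)$ such that $P(f)>\sup_T\mu(Tf)$, where $T$ ranges over the Markov kernels with a density $t$. Let $u(x)$ be the $\nu$-essential supremum of $f(x,\cdot)$. Then $u$ is Borel and $f\le u(\pi_1)$ outside a $\mu\otimes\nu$-null set, so that $P(f)\le\mu(u)$. On the other hand, for each $\delta>0$, the kernel
$$T_x=\nu\bigl(\,\cdot\mid f(x,\cdot)>u(x)-\delta\bigr)$$
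satisfies $\mu(Tf)\ge\mu(u)-\delta$. This is again a contradiction.
\end{proof}

It follows from (a) that, for any countable $\mathcal{F}\subset B(\Omega)$, there are Markov kernels $T_k$ such that
\begin{gather}\label{count}
T_kf\rightarrow Ef,\quad\mu\text{-a.s., for each }f\in\mathcal{F}.
\end{gather}

\begin{thm}\label{all}
Under MA, every $P\in M$ has a disintegration $\kappa$. Under CH, one can take $\kappa$ such that $\kappa 1_A$ is Borel for all $A\in\mathcal{A}$. If $P$ is a martingale, $\kappa$ is fair.
\end{thm}

\begin{proof}
List the indicators of the members of $\mathcal{A}$ as $(f_\alpha:\alpha<2^{\aleph_0})$.

Assume MA and fix a version $p_\alpha$ of each $Ef_\alpha$. For a finite set $\Lambda$ of indices, let $N(\Lambda)$ be the set of those $x$ for which no f.a.p. $Q$ satisfies $Q\bigl(f_\beta(x,\cdot)\bigr)=p_\beta(x)$ for all $\beta\in\Lambda$. By \eqref{count} and compactness, $N(\Lambda)$ is $\mu$-null. Under MA, a union of fewer than $2^{\aleph_0}$ null sets is null. Hence, the union $N_\alpha$ of the sets $N(\Lambda)$ with $\Lambda\subset[0,\alpha]$ is null. For fixed $x$, any finitely many of the equations
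$$Q\bigl(f_\alpha(x,\cdot)\bigr)=p_\alpha(x),\qquad\text{where }\alpha\text{ is such that }x\notin N_\alpha,$$
have a common solution $Q$. By compactness, all of them have a common solution $\kappa_x$. Then $\kappa f_\alpha=p_\alpha$ outside $N_\alpha$, so that $\kappa$ is a disintegration.

Next, assume CH. By recursion on $\alpha<\omega_1$, we choose a Borel version $p_\alpha$ of $Ef_\alpha$ and Markov kernels $T_{\alpha,k}$ such that, at {\em every} point of $X$,
\begin{gather}\label{rec}
\lim_kT_{\alpha,k}f_\beta=p_\beta\quad\text{for }\beta<\alpha\qquad\text{and}\qquad\limsup_kT_{\alpha,k}f_\alpha=p_\alpha.
\end{gather}
For $\alpha=0$, use \eqref{count}. For $\alpha>0$, take non-empty finite sets $\Lambda_k\uparrow[0,\alpha)$ and put $\gamma_k=\max\Lambda_k$. By \eqref{rec} at stage $\gamma_k$, for each $x$ there is a least $l$ such that
$$\abs{T_{\gamma_k,l}f_\beta(x)-p_\beta(x)}<2^{-k}\qquad\text{for all }\beta\in\Lambda_k.$$
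This $l$ is a Borel function of $x$. Hence, using $T_{\gamma_k,l}$ at the point $x$ defines a Markov kernel $S_k$, and $S_kf_\beta\rightarrow p_\beta$ everywhere for each $\beta<\alpha$. Now take $T_k$ as in \eqref{count} for $\mathcal{F}=\{f_\beta:\beta\le\alpha\}$. The Borel set
$$G=\bigl\{x:T_kf_\beta(x)\rightarrow p_\beta(x)\text{ for all }\beta<\alpha\bigr\}$$
has $\mu$-measure 1. Let $T_{\alpha,k}$ agree with $T_k$ on $G$ and with $S_k$ outside $G$, and define $p_\alpha$ by \eqref{rec}. This completes the recursion.

For fixed $x$ and $\alpha$, consider the set of f.a.p.'s $Q$ such that $Q\bigl(f_\beta(x,\cdot)\bigr)=p_\beta(x)$ for all $\beta<\alpha$. These sets are compact, decreasing in $\alpha$, and non-empty by \eqref{rec}. Taking $\kappa_x$ in their intersection gives $\kappa f_\alpha=p_\alpha$ everywhere, for all $\alpha$. The assertion on martingales follows from Subsection \ref{fair}.
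\end{proof}

For question (ii), fewer functions have to be represented and weaker assumptions suffice. Recall that a free filter on $\N$ is {\em rapid} if, whenever $0\le\epsilon_k\rightarrow 0$, it contains a set $S$ with $\sum_{k\in S}\epsilon_k<\infty$.

\begin{thm}\label{zfc}
Let $P\in M$ and let $\mathcal{F}\subset B(\Omega)$ be countable. Suppose that $P\ll\mu\otimes\nu$, or else that a rapid filter exists. Then some kernel $\kappa$ represents all the members of $\mathcal{F}\cup B(Y)$. It is a transport kernel, and it is fair if $P$ is a martingale.
\end{thm}

\begin{proof}
Write $\mathcal{F}=\{f_0,f_1,\ldots\}$ and suppose first that $P\ll\mu\otimes\nu$. We choose alternately finite Borel partitions $\mathcal{P}_k$ of $Y$ and Markov kernels $T_k$ with densities $t_k$. Given $\mathcal{P}_k$, Lemma \ref{approx}(b) provides $T_k$ such that
\begin{gather}\label{tk}
\sum_{j\le k}\norm{T_kf_j-Ef_j}+\sum_{B\in\mathcal{P}_k}\norm{T_k1_B-E1_B}+\nu\bigl(\abs{\bar t_k-1}\bigr)\le 2^{-k}.
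\end{gather}
Given $T_k$, take a refinement $\mathcal{P}_{k+1}$ of $\mathcal{P}_k$ such that $t_k$ is within $2^{-k}$, in $L_1(\mu\otimes\nu)$, of a function
$$s_k(x,y)=\sum_{B\in\mathcal{P}_{k+1}}a_B(x)\,1_B(y),\qquad a_B\in B(X).$$
By refining further, we also ensure that the partitions generate the Borel $\sigma$-field.

By \eqref{tk}, $T_kf\rightarrow Ef$ a.s. for $f\in\mathcal{F}$. We claim that the same holds for every $g\in B(Y)$. Assume $\abs{g}\le 1$. Let $g_k$ be the $\nu$-conditional expectation of $g$ given $\mathcal{P}_k$, set to 0 on null cells, and let $d_k=g_{k+1}-g_k$. Then
$$T_kg-Eg=T_k(g-g_{k+1})+T_kd_k+(T_kg_k-Eg_k)+E(g_k-g).$$
Since $\int s_k(x,y)\,(g-g_{k+1})(y)\,\nu(dy)=0$, the first term has norm at most $2^{1-k}$. By \eqref{tk}, the third has norm at most $2^{-k}$. For the second, Jensen's inequality and the orthogonality of the $d_k$ in $L_2(\nu)$ give
$$\sum_k\mu\bigl((T_kd_k)^2\bigr)\le\sum_k\nu(\bar t_k\,d_k^2)\le\sum_k\bigl(\nu(d_k^2)+2^{2-k}\bigr)<\infty.$$
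Hence, these three terms tend to 0 a.s. The absolute value of the fourth is at most $Eh_k$, where $h_k=\sup_{l\ge k}\abs{g_l-g}$. The sequence $Eh_k$ decreases a.s., and $\mu(Eh_k)=\nu(h_k)\rightarrow 0$ by martingale convergence. This proves the claim. It now suffices to fix a free ultrafilter $\U$ and to let
\begin{gather}\label{ulim}
\kappa_x=\lim_{k\rightarrow\U}(T_k)_x.
\end{gather}

Suppose next that a rapid filter exists, and let $\U$ be an ultrafilter containing it. Fix refining finite partitions $\mathcal{P}_k$ which generate the Borel $\sigma$-field. By Lemma \ref{approx}(a), there are Markov transport kernels satisfying \eqref{tk} without its last term. For $g$ as above,
$$\norm{T_kg-Eg}\le 2\,\nu\bigl(\abs{g-g_k}\bigr)+2^{-k}\longrightarrow 0.$$
These norms are summable over some $S\in\U$, so that $T_kg\rightarrow Eg$ a.s. along $S$. Thus, \eqref{ulim} again defines the required kernel.
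\end{proof}

\begin{cor}\label{usc}
Every bounded upper semicontinuous cost has an optimal kernel. If a rapid filter exists, every cost has an optimal kernel.
\end{cor}

\begin{proof}
We apply Theorem \ref{zfc} to a minimizer $P$ and to $\mathcal{F}=\{c\wedge k:k\in\N\}$. It only remains to find a minimizer $P\ll\mu\otimes\nu$ when $c$ is bounded and upper semicontinuous. Given $Q\in\Gamma$, define
$$Q_k=\sum_{A,B}Q(A\times B)\ \mu(\cdot\mid A)\otimes\nu(\cdot\mid B),$$
where $A$ and $B$ range over the non-null cells of countable Borel partitions of $X$ and $Y$ of mesh at most $1/k$. Then $Q_k\in\Gamma$, $Q_k\ll\mu\otimes\nu$ and $Q_k\rightarrow Q$ weakly. Hence, $\limsup_kQ_k(c)\le Q(c)$. Since $v(c)=\inf_{Q\in\Gamma}Q(c)$ by \eqref{kel}, there is a minimizing sequence of absolutely continuous couplings. Any of its setwise cluster points can serve as $P$.
\end{proof}

Theorem \ref{zfc} also applies to the constrained problems of \cite{RIGO}. Let $P^*$ be a probability measure with density $h$ with respect to $\mu\otimes\nu$, and let $P$ minimize $c$ among the martingales $P\ll P^*$ in $M$. Put $1(h=0)$ and the functions $c\wedge k$ in $\mathcal{F}$. Then \eqref{ulim} defines, in ZFC, a fair transport kernel of cost $P(c)$ such that $\kappa_x\ll h(x,\cdot)\,\nu$ for $\mu$-almost all $x$.

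\subsection{Two examples}
In both examples, $\Delta$ is identified with the middle-thirds Cantor set and all the marginals are equal to $m$. Note that $\abs{\theta_kx-x}=2\cdot 3^{-k-1}$.

\begin{ex}\label{flip}
Define a cost on $\mathbb{R}^2$ by
$$c_0(x,y)=\begin{cases}\abs{x-y}&\text{if }x\in\Delta\text{ and }y=\theta_kx\text{ for some }k,\\ 1&\text{otherwise.}\end{cases}$$
Each $\theta_k$ preserves $m$, so that $v(c_0)=0$. Since $c_0>0$, no minimizer is $\sigma$-additive. Every minimizer $P$ satisfies $P(\abs{\pi_2-\pi_1})=0$, and is therefore a martingale.

Let $D$ be the diagonal of $\Delta\times\Delta$. Then $1_D$ is upper semicontinuous. Moreover, $c_0-1_D$ is lower semicontinuous, because the pairs which differ in at most one digit form a closed set. Thus, $c_0$ is the sum of two costs each of which has an optimal kernel in ZFC. Under MA, $c_0$ has a fair optimal kernel. We shall see that, in the Miller model, it has no optimal kernel at all.
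\end{ex}

\begin{ex}\label{three}
With three marginals, the law of $(\pi_1,\pi_2)$ need not be $\sigma$-additive, and the phenomenon found in \cite{DUB} reappears.

Let $P_k^0$ and $P_k^1$ be the laws under $m$ of $(x,\theta_kx,x)$ and $(x,\theta_kx,\theta_kx)$. Split $\N$ into infinite sets $N_1,N_2,\ldots$, and take free ultrafilters $\U$ and $\U_l$ with $N_l\in\U_l$. Define
$$P^0=\lim_{l\rightarrow\U}\,\lim_{k\rightarrow\U_l}P_k^0,\qquad P^1=\sum_{l\ge 1}2^{-l}\lim_{k\rightarrow\U_l}P_k^1,\qquad P=\frac{P^0+P^1}{2}.$$
Then $P$ has marginals $m$ and $P(\abs{\pi_2-\pi_1})=P(\abs{\pi_3-\pi_2})=0$. So, it satisfies the orthogonality relations which define martingales in \cite{RIGO}.

The event $A=\{\pi_3=\pi_1\}$ has $P^0(A)=1$ and $P^1(A)=0$. Suppose it has a conditional probability given $(\pi_1,\pi_2)$. This means a Borel function $g=g(\pi_1,\pi_2)$, with values in $[0,1]$, such that $P(A\cap C)=P(g\,1_C)$ for all $C\in\sigma(\pi_1,\pi_2)$. Let
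$$C_l=\{\pi_2=\theta_k\pi_1\text{ for some }k\in N_l\}.$$
Since $P^0(C_l)=0$,
$$0=P(A\cap C_l)=P(g\,1_{C_l})=2^{-l-1}\lim_{k\rightarrow\U_l}\int g(x,\theta_kx)\,m(dx)\qquad\text{for all }l.$$
Hence $P^0(g)=P^1(g)=0$, contrary to $P(g)=P(A)=1/2$. Therefore, $\pi_3$ has no Borel conditional distribution given $(\pi_1,\pi_2)$.
\end{ex}

\section{Non-existence of disintegrations and optimal kernels\\ in the Miller model}

In both theorems of this section, a kernel gives rise to a family of f.a.p.'s on $\N$. The first step is to merge the integers into blocks, so that $\aleph_1$ of these f.a.p.'s become one and the same ultrafilter. The argument is that of Blass and Laflamme \cite{BL}, and we give it in the form we need.

\begin{lem}\label{blocks}
In the Miller model, let $\mathcal{T}$ be a family of at most $\aleph_1$ f.a.p.'s on the subsets of $\N$, each vanishing on finite sets. There is a finite-to-one map $\phi$ of $\N$ onto $\N$ such that
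$$\W=\bigl\{R\subset\N:R\supset\phi(S)\text{ for some }S\in\U_0\bigr\}$$
is a free ultrafilter and $\tau(\phi^{-1}R)=1_{\W}(R)$ for all $\tau\in\mathcal{T}$ and $R\subset\N$.
\end{lem}

\begin{proof}
For an infinite set $D\subset\N$, let $\phi_D(k)$ be the number of elements of $D$ smaller than $k$. The fibers of $\phi_D$ are finite intervals. Let $S^D$ be the union of those fibers which meet $S$. We show that
$$\mathcal{G}(\tau,S)=\bigl\{D:\tau(S^D)=1\bigr\}$$
is groupwise dense for all $\tau\in\mathcal{T}$ and $S\in\U_0$.

If $D'\setminus D$ is finite, all but finitely many fibers of $\phi_D$ lie in fibers of $\phi_{D'}$. Hence, $S^D\setminus S^{D'}$ is finite, and the first condition holds. Next, fix a partition of $\N$ into finite intervals. By merging, we may assume that each interval meets $S$. There are uncountably many infinite unions of these intervals with pairwise finite intersections. One of them, say $D$, must have $\tau(D)=0$. Each interval disjoint from $D$ lies in a single fiber of $\phi_D$ and meets $S$. Thus $S^D\supset\N\setminus D$, and $D\in\mathcal{G}(\tau,S)$.

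By (M4), some $D$ belongs to all the families $\mathcal{G}(\tau,S)$. Let $\phi=\phi_D$. By (M2), $\W$ is a free ultrafilter. If $R\in\W$, then $\phi^{-1}R$ contains some $S^D$, so that $\tau(\phi^{-1}R)=1$. If $R\notin\W$, the same applies to $\N\setminus R$.
\end{proof}

\begin{thm}\label{none}
In the Miller model, $P\in M$ has a disintegration if and only if it is $\sigma$-additive.
\end{thm}

\begin{proof}
The ``if'' part is the classical disintegration theorem. Conversely, suppose that $\kappa$ is a disintegration of $P\in M\setminus\Gamma$. Take a Borel partition $(A_k)$ of $\Omega$ with $\sum_kP(A_k)<1$, and define
$$\tau_x(S)=\kappa 1_{\bigcup_{k\in S}A_k}(x)-\sum_{k\in S}\kappa 1_{A_k}(x)\qquad\text{for }S\subset\N.$$
Each $\tau_x$ is non-negative, finitely additive and null on finite sets. In addition, $\int\tau_x(\N)\,\mu(dx)>0$. If $\mu\{x\}>0$, then $\mu\{x\}\,\kappa_x\le\nu$, so that $\kappa_x$ is $\sigma$-additive and $\tau_x=0$. Hence, $\tau_x(\N)>0$ on a Borel set $X_0$ of positive measure containing no atoms. By the isomorphism theorem for measures, we identify $\bigl(X_0,\mu(\cdot\mid X_0)\bigr)$ with $(\Delta,m)$.

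Apply Lemma \ref{blocks} to the f.a.p.'s $\tau_x/\tau_x(\N)$ with $x\in Z_0$. Regarding $x$ as a subset of $\N$, let
$$h(x)=\frac{\tau_x(\phi^{-1}x)}{\tau_x(\N)}\qquad\text{for }x\in\Delta.$$
The function $h$ is $m$-measurable. Indeed, the set
$$A=\bigcup_k\bigl\{(x,y)\in A_k:x\in\Delta,\ \phi(k)\in x\bigr\}$$
is Borel, and the numerator of $h(x)$ equals $\kappa 1_A(x)-\sum_k1(\phi(k)\in x)\,\kappa 1_{A_k}(x)$.

On $Z_0$, we have $h=1_{\W}$. Thus, the relations
$$h(x)\in\{0,1\},\qquad h(\theta_kx)=h(x)\text{ for all }k,\qquad h(\N\setminus x)=1-h(x)$$
hold on $Z_0$. They define a measurable set and $m^*(Z_0)=1$, so they hold $m$-a.s. By the second relation and the zero-one law, $h$ is a.s. constant. By the third, the constant is $1/2$. This contradicts the first.
\end{proof}

This proof depends on the measurability of $\kappa 1_A$ for a set $A$ chosen after $\kappa$. For a transport kernel, only subsets $B$ of $Y$ are at our disposal. We shall use a Miller real to produce sets $B$ of arbitrarily small measure such that $\kappa_x(B)=1$ on a fixed non-null set of points $x$.

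Let $\lambda_n$ be the law of a random subset of $\N$ which contains each integer independently with probability $2^{-n}$.

\begin{lem}\label{generic}
Let $\W$ be a free ultrafilter on $\N$ and let $Z\subset\Delta$ satisfy $m^*(Z)=1$. Let $F_{n,N}:\Delta\rightarrow\Delta$, for $n,N\in\N$, be continuous maps such that
\begin{gather}\label{mix}
\lim_Nm\bigl(H\cap\{F_{n,N}\in O\}\bigr)=m(H)\,\lambda_n(O)
\end{gather}
for all $n$, all Borel $H$ and all clopen $O$. Then, in the extension by a Miller real $r$, the set
$$Z'=\bigl\{x\in Z:\text{for each }R\in\W,\ \ F_{n,r(n)}(x)\cap R\ne\emptyset\text{ for infinitely many }n\bigr\}$$
is not $m$-null.
\end{lem}

\begin{proof}
We first note that
\begin{gather}\label{meet}
K\cap\W\ne\emptyset\qquad\text{whenever }K\subset\Delta\text{ is closed and }\lambda_n(K)>0.
\end{gather}
In fact, the set $K'$ of finite modifications of members of $K$ has $\lambda_n(K')=1$ by the zero-one law. Color the integers independently and uniformly with $2^n$ colors. Almost surely, all the color classes are in $K'$. One of the classes is in $\W$, and so are its finite modifications. This proves \eqref{meet}.

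Suppose now that a Miller tree $p$ forces $Z'$ to be null. Any null set is covered by a sequence of clopen sets $C_l$ with $m(C_l)\le 4^{-l-2}$. (Cover it by cylinders of total measure at most $4^{-2}$ and group them into long enough finite batches.) Hence, there are names $\dot C_l$ for such sets, and $p$ forces $Z'\subset\bigcup_l\dot C_l$. We shall find $x\in Z$ and a Miller tree $q\subset p$ which forces $x\in Z'\setminus\bigcup_l\dot C_l$.

{\em Step 1: deciding the cover.} Let $t$ range over the finite sequences from $\N$. Write $\abs{t}$ for the length of $t$, and $ti$ for $t$ followed by $i$. There are only countably many clopen sets, so each $\dot C_l$ can be decided. By recursion on $\abs{t}$, choose Miller trees $p_t\subset p$, nodes $s_t$ and clopen sets $C_t$ such that:
\begin{itemize}
\item $p_t$ forces $\dot C_{\abs{t}}=C_t$;
\item every node of $p_t$ is comparable with $s_t$, and $s_t$ is splitting in $p_t$, its immediate successors ending in $N(t,0)<N(t,1)<\ldots$;
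\item $p_{ti}\subset p_t$, and $s_{ti}$ extends the successor of $s_t$ which ends in $N(t,i)$.
\end{itemize}
Let $\Sigma$ be a non-empty tree of sequences $t$ in which every node has infinitely many immediate successors. The initial segments of the nodes $s_t$, $t\in\Sigma$, form a Miller tree $q(\Sigma)\subset p$, whose splitting nodes are exactly these $s_t$. The part of $q(\Sigma)$ comparable with $s_t$ is contained in $p_t$. Moreover, for each $l$, every branch of $q(\Sigma)$ passes through some $s_t$ with $\abs{t}=l$. Therefore, $q(\Sigma)$ forces each $\dot C_l$ to be one of the sets $C_t$, $t\in\Sigma$.

{\em Step 2: a majorant for the cover.} Using weak limits in $L_2(m)$, define
$$h_t^0=1_{C_t}\qquad\text{and}\qquad h_t^{k+1}=\lim_{i\rightarrow\W}h_{ti}^k.$$
By induction on $k$, these limits exist, are non-negative, and $\norm{h_t^k}_{L_2}\le 2^{-\abs{t}-k-2}$. Let $g_t\ge 0$ be a Borel version of $\sum_{k\ge 1}h_t^k$, and let $f_t=1_{C_t}+g_t$. The series converge in norm uniformly in $t$. Hence,
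\begin{gather}\label{weak}
g_t=\lim_{i\rightarrow\W}f_{ti}\quad\text{weakly},\qquad\text{and}\qquad\norm{f_\emptyset}_{L_2}\le 1/2.
\end{gather}

{\em Step 3: choosing successors.} Fix $t$, and write $n=\abs{s_t}$ and $F_i=F_{n,N(t,i)}$. We prove that, for $m$-almost all $x$ with $g_t(x)<1$, there is an infinite $I\subset\N$ such that
\begin{gather}\label{succ}
f_{ti}(x)<1\text{ for all }i\in I,\quad\text{and}\quad F_i(x)\text{ converges along }I\text{ to a member of }\W.
\end{gather}
Given a rational $\delta>0$, an integer $i_0$ and a clopen set $O$ with $\lambda_n(O)<\delta$, define
$$H=\{g_t\le 1-\delta\}\cap\bigcap_{i\ge i_0}\bigl(\{f_{ti}\ge 1\}\cup\{F_i\in O\}\bigr).$$
For $i\ge i_0$,
$$m(H)\le\int_Hf_{ti}\,dm+m\bigl(H\cap\{F_i\in O\}\bigr).$$
Taking the limit along $\W$, and using \eqref{mix} and \eqref{weak}, we get
$$m(H)\le\bigl(1-\delta+\lambda_n(O)\bigr)\,m(H).$$
Thus $m(H)=0$.

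Let $x$ satisfy $g_t(x)<1$ and lie in none of these countably many sets $H$. Let $K$ be the closed, possibly empty, set of cluster points of $F_i(x)$ as $i$ runs through $\{i:f_{ti}(x)<1\}$. Suppose $\lambda_n(K)=0$. Take a rational $\delta>0$ with $g_t(x)\le 1-\delta$, and a clopen $O\supset K$ with $\lambda_n(O)<\delta$. By compactness, $F_i(x)\in O$ for all large $i$ such that $f_{ti}(x)<1$. Then $x$ is in one of the sets $H$, which was excluded. Hence $\lambda_n(K)>0$, and \eqref{succ} follows from \eqref{meet}.

{\em Step 4: conclusion.} By \eqref{weak}, $m(f_\emptyset<1)>0$. Since $m^*(Z)=1$, there is $x\in Z$ with $f_\emptyset(x)<1$ which avoids the exceptional sets of Step 3 for all $t$. Build $\Sigma$ recursively, starting from $\emptyset$. If $t\in\Sigma$, then $g_t(x)\le f_t(x)<1$, and we put $ti$ in $\Sigma$ for all $i$ in a set $I$ satisfying \eqref{succ}. Let $R_t\in\W$ be the limit in \eqref{succ}, and let $q=q(\Sigma)$.

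For $t\in\Sigma$, the inequality $f_t(x)<1$ implies $x\notin C_t$. By Step 1, $q$ forces $x\notin\bigcup_l\dot C_l$.

Finally, fix $R\in\W$, an integer $n_0$ and a Miller tree $q'\subset q$. Choose a splitting node of $q'$ of length $n\ge n_0$. It equals $s_t$ for some $t\in\Sigma$. Take $j\in R\cap R_t$. By \eqref{succ}, $j\in F_{n,N}(x)$ for all but finitely many of the integers $N$ which follow $s_t$ in $q$. One such $N$ follows $s_t$ in $q'$. The restriction of $q'$ to this successor forces $r(n)=N$, and hence $j\in F_{n,r(n)}(x)\cap R$. By density, $q$ forces $x\in Z'$. This is the desired contradiction.
\end{proof}

\begin{thm}\label{noopt}
In the Miller model, the cost $c_0$ of Example \ref{flip} has no optimal kernel. Moreover, in that model, the following are equivalent for any $\mu$ and $\nu$:
\begin{itemize}
\item[(a)] every cost has an optimal kernel;
\item[(b)] every bounded cost has an optimal kernel;
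\item[(c)] $\mu$ or $\nu$ is discrete.
\end{itemize}
\end{thm}

\begin{proof}
Let $\mu=\nu=m$ and suppose $\kappa$ is an optimal kernel for $c_0$. Then $\kappa c_0(x)=0$ for all $x\in\Delta$ outside a null set $H_0$. For such $x$, the f.a.p. $\kappa_x$ gives mass 1 to $\{\theta_kx:k\in\N\}$ and mass 0 to each point of this set. Therefore,
$$\tau_x(S)=\kappa_x\{\theta_kx:k\in S\}$$
is a f.a.p. which vanishes on finite sets. Let $\phi$ and $\W$ be given by Lemma \ref{blocks} for the family $\{\tau_x:x\in Z_0\setminus H_0\}$.

We next construct the maps required by Lemma \ref{generic}. Define
$$z_j(x)=\sum_{k:\,\phi(k)=j}x_k\pmod 2.$$
Under $m$, the $z_j$ are independent fair bits. The map $\theta_k$ changes $z_{\phi(k)}$ and no other $z_j$. Fix $n$ and $N$. To the words $w\in\{0,1\}^N$, assign pairwise disjoint sets $L(w)\subset\{N,N+1,\ldots\}$ with $n$ elements each. Put $w(x)=(z_0(x),\ldots,z_{N-1}(x))$ and
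\begin{gather*}
B_{n,N}=\bigl\{x\in\Delta:z_i(x)=1\text{ for all }i\in L(w(x))\bigr\},
\\F_{n,N}(x)=\bigl\{j:\theta_kx\in B_{n,N}\text{ whenever }\phi(k)=j\bigr\}.
\end{gather*}
Then $B_{n,N}$ is clopen, $m(B_{n,N})=2^{-n}$, and $F_{n,N}$ is continuous.

For $j<N$, let $w^j(x)$ be $w(x)$ with its $j$-th letter changed. Then $j\in F_{n,N}(x)$ if and only if $z_i(x)=1$ for all $i\in L(w^j(x))$. The sets $L(w^j(x))$ are disjoint. Hence, conditionally on the digits $x_k$ with $\phi(k)<N$, the events $\{j\in F_{n,N}\}$, $j<N$, are independent and have probability $2^{-n}$. It follows that
$$m\bigl(H\cap\{F_{n,N}\in O\}\bigr)=m(H)\,\lambda_n(O)$$
for clopen $H$ and $O$ and all large $N$. Approximating a Borel set $H$ by clopen sets yields \eqref{mix}.

By (M1), $\phi\in V_\beta$ for some $\beta<\omega_2$, and the above construction can be carried out in $V_\beta$. The sets $\phi(S)$, $S\in\U_0$, generate a free ultrafilter in $V_\beta$. Apply Lemma \ref{generic} in $V_\beta$ to this ultrafilter and to $Z=Z_0$. We obtain $r$ and a set $Z'\subset Z_0$ which is not null in $V_{\beta+1}$. By (M3), $Z'$ is not null in the Miller model, where the rest of the argument takes place.

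Fix $l$ and define $B=\bigcup_{n\ge l}B_{n,r(n)}$. For $x\in Z'\setminus H_0$, the set
$$R=\bigcup_{n\ge l}F_{n,r(n)}(x)$$
meets $\phi(S)$ for every $S\in\U_0$. Thus $\N\setminus R\notin\W$, that is, $R\in\W$. Since $\theta_kx\in B$ whenever $\phi(k)\in R$,
$$\kappa_x(B)\ge\tau_x(\phi^{-1}R)=1.$$
As $\kappa$ is a transport kernel, this implies
\begin{gather}\label{last}
m^*(Z')\le\int_\Delta\kappa_x(B)\,m(dx)\le m(B)\le 2^{1-l}.
\end{gather}
Letting $l\rightarrow\infty$ gives $m^*(Z')=0$, a contradiction. So, $c_0$ has no optimal kernel.

We turn to the equivalence. Clearly, (a) implies (b). Suppose (c) fails. Then there are Borel sets $X_0\subset X$ and $Y_0\subset Y$, containing no atoms, such that $\mu(X_0)=\nu(Y_0)=a>0$. Identify both of them with $(\Delta,a\,m)$. Let $c=c_0$ on $X_0\times Y_0$, $c=0$ on $X_0^c\times Y_0^c$, and $c=1$ elsewhere. Using $\theta_k$ on $X_0$, and any coupling of the remaining masses, one sees that $v(c)=0$. An optimal kernel for $c$ would define f.a.p.'s $\tau_x$ as above and would satisfy the middle inequality of \eqref{last}. The same contradiction follows, so that (b) fails.

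Finally, assume (c). If $\mu$ is discrete, each $P\in M$ is the sum of its restrictions to the sets $\{x\}\times Y$ with $\mu\{x\}>0$. These restrictions are dominated by $\nu$, and hence $P\in\Gamma$. The case where $\nu$ is discrete is symmetric. Thus, any cost has a minimizer in $\Gamma$, whose disintegration is an optimal kernel.
\end{proof}

Theorems \ref{all}, \ref{none} and \ref{noopt}, together with Example \ref{flip}, have the following consequence.

\begin{cor}
Let $X=Y=\mathbb{R}$ and $\mu=\nu=m$. If ZFC is consistent, it neither proves nor refutes any of these statements:
\begin{itemize}
\item every $P\in M$ has a disintegration;
\item some $P\in M\setminus\Gamma$ has a disintegration;
\item every martingale $P\in M$ has a fair disintegration;
\item the cost $c_0$ has an optimal kernel;
\item the cost $c_0$ has a fair optimal kernel.
\end{itemize}
\end{cor}

Two comments remain to be made.

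The first is that the kernels must be integrated against $\mu$ itself. If finitely additive extensions of $\mu$ are allowed, question (i) degenerates. Let $\mu$ be non-atomic. By transfinite recursion, there is a map $\psi:X\rightarrow Y$ whose graph meets every $A\in\mathcal{A}$ with uncountable projection on $X$. Each $P\in M$ vanishes on the Borel sets which miss this graph. Hence, $\lambda\{x:(x,\psi(x))\in A\}=P(A)$ defines a f.a.p. $\lambda$, which extends $\mu$ and can be further extended to all subsets of $X$. In this sense, the single kernel $\kappa_x=\delta_{\psi(x)}$ would disintegrate every $P\in M$.

The second concerns individual costs. In ZFC, we obtained optimal kernels from sequences of Markov kernels such that $T_kg$ converges almost surely for every $g\in B(Y)$. We do not know whether, in the Miller model, every cost with an optimal kernel has one which arises in this way.

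\end{document}
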